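# Errors in Inferences about Probabilistic Independence Can Grow Almost Exponentially with the Number of Premises

Claude

*Autonomous unpublished manuscript*

Measure the error of the statement "X is independent of Y" by the mutual information of X and Y. We ask by what factor the error of a logically implied statement can exceed the total error of its s premises, when the number of variables is unrestricted. The factor is at most $2^s$, and an argument of Razborov reduces it to 2 when all premises mention the same variables. We show that in general it can reach $2^{cs/\log^4 s}$, for an absolute constant $c>0$ and all large s, even for binary or normal distributions. The examples are built from graphs that are hard to pebble, and they necessarily have very many variables. We also show that the factor is at most $2t(2^t-1)$ whenever the premises, however numerous, use only t different sets of variables.

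## 1. Introduction

Suppose that a few independence tests have been run on a large collection of random variables, and that each has found two groups of variables to be nearly independent. Had the groups been exactly independent, further independencies would follow by logic alone. This paper concerns the reliability of such conclusions. In particular, we would like to know whether a conclusion is safe because it rests on few tests.

A *statement* is a pair $(X,Y)$ of disjoint finite sets of variables, asserting that X and Y are independent. Its *span* is $X\cup Y$, written $XY$. A set Σ of statements, called the *premises*, *implies* σ if σ holds in every distribution that satisfies Σ. Geiger, Paz, and Pearl (1991) gave four axioms that are complete for this relation, together with a polynomial membership algorithm. Following Kenig and Suciu (2022), we take the *error* of $\sigma=(X,Y)$ in a distribution to be

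$$I(\sigma)=I(X;Y)=H(X)+H(Y)-H(XY),$$

where H is entropy in bits. We write $I(\Sigma)$ for the sum of the errors of the premises. The question is then: What is the least $\Lambda(s)$ such that

$$I(\sigma)\le \Lambda(s)\, I(\Sigma)$$

holds in every distribution, whenever Σ implies σ and $|\Sigma|\le s$?

The question arises from the membership algorithm. That algorithm uses a premise to cut the current set of variables in two, and then recurses on both parts with the same premises. A single premise may thus be used exponentially often. It is not evident that its error must be paid for each time. Indeed, if all premises have the same span, the recursion can still make $2^s-1$ cuts, and yet a factor of 2 suffices.

We approach $\Lambda(s)$ from both sides. Section 2 shows that a large factor requires many different spans: with t spans it is at most $2t(2^t-1)$, whatever the numbers of premises and variables. Section 3 contains the main result, that for an absolute constant $c>0$ and all large s,

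$$2^{\,cs/\log^4 s}\ \le\ \Lambda(s)\ \le\ 2^s. \tag{1}$$

The upper bound is elementary. For the lower bound we turn a directed acyclic graph into a set of premises, and show that the factor is governed by the number of pebbles the graph requires. Section 4 carries the lower bound over to normal distributions and to conclusions that are wrong by a full bit. It also transfers both bounds to saturated conditional independence.

Earlier bounds for these statements are expressed in the number of variables. Kenig (2021) obtained the factor $|X||Y|$ and later improved it to $\min(|X|,|Y|)$ (Kenig, 2023). The same factors are known for saturated statements (Kenig and Suciu, 2022; Kenig, 2023). If functional dependencies are admitted alongside independence statements, a finite factor need not exist (Chen, 2026). We know of no earlier superpolynomial lower bound in the number of premises for either kind of statement considered here. The factor 2 for a single span is essentially the theorem of Razborov (1992) on submodular complexity measures, and (1) shows how badly it fails when the spans vary. Our hard graphs are those of Paul, Tarjan, and Celoni (1977). The idea of using pebbling to make inference hard is familiar from proof complexity; see, for example, Ben-Sasson and Wigderson (2001).

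## 2. Bounding the Error

Variables belong to a finite set U and, until Section 4, have finite domains. Logarithms are binary. The inequalities of this section use only that H is submodular and $H(\varnothing)=0$. These two properties make $I(A;B)$ nonnegative and nondecreasing in each of the disjoint sets A and B. Throughout the section, $\sigma=(X,Y)$ is a fixed statement with X and Y nonempty, and for $S\subseteq XY$ we put

$$\varphi(S)=I(X\cap S;\,Y\cap S).$$

DEFINITION. A set $S\subseteq XY$ is *mixed* if it meets both X and Y. A statement $(A,B)$ *splits* a set S if $S\subseteq AB$ and S meets both A and B. It *separates* two variables if one is in A and the other in B.

The first lemma is a quantitative form of the recursive step of the membership algorithm.

LEMMA 1. *If $L,R\subseteq XY$ are disjoint, then $|\varphi(LR)-\varphi(L)-\varphi(R)|\le I(L;R)$.*

*Proof.* Expanding into entropies gives

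$$\varphi(LR)-\varphi(L)-\varphi(R)=I(L;R)-I(X\cap L;X\cap R)-I(Y\cap L;Y\cap R).$$

Each of the last two mutual informations lies between 0 and $I(L;R)$. ∎

PROPOSITION 2 (After Geiger *et al.*, 1991; see also Matúš, 1994). *Σ implies σ iff every mixed set is split by some premise. In that case $I(\sigma)\le(2^{|\Sigma|}-1)\,I(\Sigma)$.*

*Proof.* Suppose that no premise splits the mixed set S. Take the uniform distribution on the binary assignments whose sum over S is even. Then $H(T)=|T|-1$ if $S\subseteq T$, and $H(T)=|T|$ otherwise. Hence a statement has error 1 if it splits S and error 0 if it does not. So Σ holds and σ fails.

Now suppose that every mixed set is split. We prove by induction on j that if at most j premises have both sides meeting S, then $\varphi(S)\le(2^j-1)I(\Sigma)$. If S is not mixed, then $\varphi(S)=0$. Otherwise some premise $(A,B)$ splits S, so $j\ge1$, and the hypothesis holds with $j-1$ for $S\cap A$ and for $S\cap B$. By Lemma 1,

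$$\varphi(S)\le 2(2^{j-1}-1)I(\Sigma)+I(A;B)\le(2^j-1)I(\Sigma).$$

Taking $S=XY$ gives the inequality, and with it the implication. ∎

This proves the upper bound in (1). The next lemma is Razborov's argument, restated for our setting.

LEMMA 3 (After Razborov, 1992). *Let Γ be a set of statements whose spans all contain W. Let $L,R\subseteq W$ be disjoint, and suppose that each variable of L is separated from each variable of R by some member of Γ. Then $I(L;R)\le 2I(\Gamma)$.*

*Proof.* For $S\subseteq W$ let $\mu(S)=I(S;W-S)$. This function is nonnegative, submodular, and unchanged by complementation in W. In particular it is subadditive.

Let $A_1,\dots,A_m$ be the left sides of the members of Γ, intersected with W, so that $\sum_j\mu(A_j)\le I(\Gamma)$. Let $S_j$ be a uniformly random union of blocks of the partition of W generated by $A_1,\dots,A_j$. Then $\mu(S_0)=0$.

If S and S′ are independent copies of $S_{j-1}$, then $(S\cap A_j)\cup(S'-A_j)$ is distributed as $S_j$. Since S′ is distributed as $W-S$, the set $S'-A_j$ is distributed as the complement of $S\cup A_j$. Therefore

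$$\mathbf E\,\mu(S_j)\le \mathbf E\,[\mu(S\cap A_j)+\mu(S\cup A_j)]\le \mathbf E\,\mu(S_{j-1})+\mu(A_j),$$

and so $\mathbf E\,\mu(S_m)\le I(\Gamma)$.

Let T be the union of the blocks of the final partition that meet L. It is disjoint from R. Put $S=S_m$, and let $S^*$ be the symmetric difference of S and T, which is also distributed as $S_m$. Then

$$I(L;R)\le\mu(T)\le\mu(S-S^*)+\mu(S^*-S)\le\mu(S)+\mu(S^*),$$

the last step being submodularity for S and $W-S^*$. Take expectations. ∎

THEOREM 4 (Span bound). *Suppose that Σ implies σ and that the premises have t distinct spans. Then in every distribution*

$$I(\sigma)\le 2t(2^t-1)\,I(\Sigma).$$

*Proof.* Let the spans be $W_1,\dots,W_t$, and say that a premise has *index* j if its span is $W_j$. Write $E=I(\Sigma)$.

For $J\subseteq\{1,\dots,t\}$, consider the variables of XY that lie in $W_j$ for all $j\in J$. Divide them into *J-cells*, two variables being in the same cell when no premise with index in J separates them. By Lemma 3,

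$$I(L;R)\le 2E\quad\text{whenever } L,R \text{ are disjoint unions of } J\text{-cells.} \tag{2}$$

For each J and each mixed J-cell C, choose a premise that splits C; one exists by Proposition 2. Its index j is not in J. Since $C\subseteq W_j$, the cell C is a union of $(J\cup\{j\})$-cells.

We now define a union $R_J$ of J-cells by induction on $|J|$. Let $R_\varnothing=XY$, which is the only ∅-cell. Given $R_J$, let $F_J$ be the union of its unmixed cells. For $j\notin J$, let $R_{J,j}$ be the union of its mixed cells whose chosen premise has index j. For nonempty J put

$$R_J=\bigcup_{j\in J}R_{J-\{j\},\,j}. \tag{3}$$

A variable of $R_J$ lies in at most one of the sets $R_{J,j}$. By induction, each variable lies in $R_J$ for at most one J of each cardinality. Hence the union in (3) is disjoint.

Fix $J\neq\varnothing$. We have two partitions of $R_J$ into unions of J-cells: the one in (3), and the one into $F_J$ and the sets $R_{J,j}$. Repeated use of Lemma 1 and (2) gives

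$$\sum_{j\in J}\varphi(R_{J-\{j\},j})\le\varphi(R_J)+2E(|J|-1),$$

$$\varphi(R_J)\le\varphi(F_J)+\sum_{j\notin J}\varphi(R_{J,j})+2E(t-|J|).$$

Both $X\cap F_J$ and $Y\cap F_J$ are unions of J-cells, so $\varphi(F_J)\le2E$ by (2). Consequently

$$\sum_{j\in J}\varphi(R_{J-\{j\},j})\le\sum_{j\notin J}\varphi(R_{J,j})+2tE .$$

Sum this over the $2^t-1$ nonempty sets J. Each term $\varphi(R_{J,j})$ with $J\ne\varnothing$ occurs once on each side and cancels. What remains on the left is $\sum_j\varphi(R_{\varnothing,j})=\varphi(XY)=I(\sigma)$. ∎

## 3. The Pebbling Construction

In this section G is a directed acyclic graph on the vertices $1,\dots,d$, with every edge directed from a smaller vertex to a larger one. The set of immediate predecessors of v is $N_v$, and we assume $|N_v|\le2$.

In the *pebble game*, a pebble may be placed on v when every vertex of $N_v$ carries one, and a pebble may be removed at any time. A *position* is the set of pebbled vertices. The *price* of a vertex is the least number of pebbles with which it can be pebbled, starting from the empty position. The price of G is the largest price of its vertices.

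Fix $q=2^g$ with $g\ge1$. A *letter* is one of $0,\dots,q-1$, written with g binary digits.

CONSTRUCTION $\Sigma(G,q)$.

1. The variables are the words $u=u_1\cdots u_d$ of length d, so $|U|=q^d$. If a assigns letters to a set K of vertices, $U_a$ denotes the set of words that agree with a on K.
2. For each vertex v, each assignment a of letters to $N_v$, and each $i\in\{1,\dots,g\}$, there is one premise $(A,B)$. The side A consists of the words of $U_a$ in which the ith digit of $u_v$ is 0. The side B consists of the other words of $U_a$.

There are at most $dq^2g$ premises. For a vertex r, let $\sigma_r$ be the statement $(\{u:u_r=0\},\{u:u_r=1\})$. We first check that it is implied, and then construct distributions in which its error is large.

LEMMA 5. *$\Sigma(G,q)$ implies every statement over U.*

*Proof.* Let S contain at least two words, and let v be the first coordinate at which its words do not all agree. They agree on $N_v$, so $S\subseteq U_a$ for an assignment a to $N_v$. They disagree in some digit of the vth letter, and the corresponding premise splits S. Apply Proposition 2. ∎

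Fix a field. For a word w let $Z(w)=\{v:w_v=0\}$. Define a function $e_w$ on U by setting $e_w(u)=1$ if $u_v=w_v$ for every $v\notin Z(w)$, and $e_w(u)=0$ otherwise. For $d=1$ these functions are the constant 1 and the indicators of the nonzero letters. In general they are tensor products of those, so they form a basis of all functions from U to the field.

Let $\mathcal F$ be a family of vertex sets that is closed under taking supersets, and let

$$\mathcal C=\text{the linear hull of }\{e_w: Z(w)\in\mathcal F\}.$$

Thus $\mathcal C$ consists of the sums of functions each of which ignores the coordinates in some member of $\mathcal F$. Such spaces generalize Reed–Muller codes. When membership in $\mathcal F$ depends only on cardinality, the binary ones are the dual Berman codes (Natarajan and Krishnan, 2023).

For $S\subseteq U$ let $\rho(S)$ be the dimension of the space of restrictions of $\mathcal C$ to S. For a statement $\tau=(A,B)$ let $\delta(\tau)=\rho(A)+\rho(B)-\rho(AB)$. Over the two-element field, choose $f\in\mathcal C$ uniformly and give the variable u the value $f(u)$. This is a distribution of binary variables in which

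$$H(S)=\rho(S),\qquad I(\tau)=\delta(\tau). \tag{4}$$

Finally, for a vertex set K, let $\pi(K)$ be the fraction of words w with $Z(w)\cup K\in\mathcal F$.

LEMMA 6. *The following hold over every field.*

(a) *If a assigns letters to K, then $\rho(U_a)=q^{d-|K|}\pi(K)$.*

(b) $\displaystyle\sum_{\tau\in\Sigma(G,q)}\delta(\tau)\le g\,q^d\sum_{v}\big[\pi(N_v\cup\{v\})-\pi(N_v)\big].$

(c) *If $\{r\}\in\mathcal F$ and $\varnothing\notin\mathcal F$, then $\delta(\sigma_r)\ge(q-1)^{d-1}$.*

*Proof.* (a) Identify $U_a$ with the set of words on the coordinates outside K. Let w′ be obtained from w by deleting the coordinates in K. The restriction of $e_w$ to $U_a$ is either zero or the basis function $e_{w'}$, and it is $e_{w'}$ when w is zero throughout K. Since $\mathcal F$ is closed under supersets, $e_{w'}$ is the restriction of a generator of $\mathcal C$ iff $Z(w')\cup K\in\mathcal F$. There are $q^{d-|K|}\pi(K)$ such words w′.

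(b) Let $(A,B)$ be a premise belonging to v and a. Divide $U_a=AB$ into q parts according to the letter $u_v$. Both A and B are unions of parts, and ρ is subadditive. By (a),

$$\rho(A)+\rho(B)-\rho(AB)\le q\cdot q^{d-|N_v|-1}\pi(N_v\cup\{v\})-q^{d-|N_v|}\pi(N_v).$$

The vertex v has $g\,q^{|N_v|}$ premises. Summing over all premises gives (b).

(c) Write $\sigma_r=(X,Y)$. Since $\pi(\{r\})=1$, part (a) gives $\rho(X)=\rho(Y)=q^{d-1}$. The function $e_w$ vanishes on XY unless $w_r\in\{0,1\}$, which leaves $2q^{d-1}$ words. Among them, the $(q-1)^{d-1}$ words with no zero letter do not give generators of $\mathcal C$. Hence $\rho(XY)\le2q^{d-1}-(q-1)^{d-1}$. ∎

Lemma 6 tells us what to ask of $\mathcal F$. It should distinguish $\{r\}$ from the empty set. On the other hand, adding v to a set that already contains $N_v$ should almost never affect membership. Such an addition is a legal move of the pebble game, which suggests the following choice.

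LEMMA 7. *Let r have price $p\ge4$, and put $\ell=p-3$. There is a family $\mathcal F$, closed under supersets, such that $\{r\}\in\mathcal F$, $\varnothing\notin\mathcal F$, and for every v*

$$\pi(N_v\cup\{v\})-\pi(N_v)\le\binom d\ell q^{-\ell}.$$

*Proof.* Call a position *winning* if a position containing r can be reached from it with never more than $p-1$ pebbles on the graph, the initial position included. Let $\mathcal F$ consist of the supersets of winning positions. The position $\{r\}$ is winning. The empty position is not, by the definition of p.

Suppose that $N_v\subseteq K$, that $|K|\le p-2$, and that $K\cup\{v\}\in\mathcal F$. From K we can move to $K\cup\{v\}$, which has at most $p-1$ pebbles, and then remove pebbles to reach a winning position. So $K\in\mathcal F$.

The difference to be estimated is the fraction of words w for which the set $K=Z(w)\cup N_v$ satisfies $K\cup\{v\}\in\mathcal F$ and $K\notin\mathcal F$. By the preceding paragraph, such a word has $|K|\ge p-1$, and therefore $|Z(w)|\ge p-3=\ell$. The fraction of words with at least ℓ zeros is at most $\binom d\ell q^{-\ell}$. ∎

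Let $\lambda(G,q)$ be the least λ such that $I(\sigma)\le\lambda\, I(\Sigma(G,q))$ for all statements σ over U and all distributions. The next theorem shows that, for fixed G and growing q, the exponent of q in $\lambda(G,q)$ is the price of G up to an additive constant.

THEOREM 8 (Amplification and pebbling). *If G has price $p\ge4$, then*

$$\frac{(1-1/q)^{d-1}}{d\,g\binom d{p-3}}\;q^{\,p-4}\ \le\ \lambda(G,q)\ \le\ 2^{d+1}d\,g\;q^{\,p}. \tag{5}$$

*The lower bound is witnessed by a distribution of binary variables.*

*Proof.* Write $\Sigma=\Sigma(G,q)$. Choose r of price p and take the family of Lemma 7. Lemma 6 gives

$$\delta(\sigma_r)\ge(q-1)^{d-1},\qquad \sum_{\tau\in\Sigma}\delta(\tau)\le d\,g\binom d\ell q^{d-\ell}. \tag{6}$$

Together with (4), this is the lower bound.

For the upper bound, fix any distribution. For a vertex set K put

$$D(K)=\sum_a H(U_a)-H(U),$$

where a ranges over the assignments to K. Then $D(\varnothing)=0$, and D is nondecreasing because H is subadditive.

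Let $N_v\subseteq K$ and $v\notin K$, and let a be an assignment to K. Divide $U_a$ according to the digits of $u_v$, one digit at a time. This takes $q-1$ cuts. The two halves of each cut lie on opposite sides of a premise, so each cut raises the sum of the entropies of the parts by at most $I(\Sigma)$. Summing over a,

$$D(K\cup\{v\})-D(K)\le q^{|K|+1}I(\Sigma).$$

Now follow a shortest pebbling of v that uses at most p pebbles. No position is repeated, so there are fewer than $2^d$ moves. A placement raises D by at most $q^pI(\Sigma)$, and a removal does not raise it. Thus $D(\{v\})\le2^dq^pI(\Sigma)$.

For each v and i, consider the statement that divides all of U according to the ith digit of $u_v$. Its error is at most $D(\{v\})$. These dg statements have span U and separate every two variables, so Lemma 3 gives the upper bound. ∎

It remains to choose the graph. We use the following known result.

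THEOREM 9 (Paul, Tarjan, and Celoni, 1977). *There is a constant $c_0>0$ such that, for every large d, some directed acyclic graph with d vertices and indegree at most 2 has price at least $c_0d/\log d$.*

Their graphs have $\Theta(i2^i)$ vertices and price $\Omega(2^i)$. Intermediate sizes are obtained by adding isolated vertices.

THEOREM 10 (Almost exponential amplification). *There is a constant $c>0$ with the following property. For every large s there are a set Σ of at most s statements, a statement σ implied by Σ, and a distribution of binary variables in which $I(\sigma)>0$ and*

$$I(\sigma)\ \ge\ 2^{\,cs/\log^4 s}\; I(\Sigma).$$

*Proof.* Let $d=\lfloor s/\log^3s\rfloor$, and let G be the graph of Theorem 9, with price p. Put $\ell=p-3$. Then $\ell\le d$, and

$$\ell=\Omega(d/\log d)=\Omega(s/\log^4s).$$

Let $q=2^g$ be the least power of two with $q\ge8d/\ell$. Then $q\ge8$ and $q=O(\log s)$. For $\Sigma=\Sigma(G,q)$ and large s,

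$$|\Sigma|\le dq^2g=O(s\log\log s/\log s),\qquad\text{so}\qquad dq^2g\le s .$$

Take $\sigma=\sigma_r$ and the binary distribution from the proof of Theorem 8. By Lemma 5, Σ implies σ, and by (6), $I(\sigma)>0$. Since $(1-1/q)^q\ge1/4$ and $d/q\le\ell/8$, we have

$$(1-1/q)^{d-1}\ge2^{-\ell/4},\qquad \binom d\ell\le\Big(\frac{ed}\ell\Big)^{\ell}\le\Big(\frac{eq}8\Big)^{\ell}.$$

As $2^{-1/4}\cdot 8/e>2$, the left side of (5) is at least $2^\ell/(dgq)$. Hence

$$I(\sigma)\ge (2^\ell/s)\,I(\Sigma), \tag{7}$$

and the theorem follows from $\ell=\Omega(s/\log^4s)$. ∎

*Remarks.* 1. The examples have at most s spans. So the factor in Theorem 4 cannot be replaced by anything smaller than $2^{ct/\log^4t}$ as a bound for all sets with at most t spans, when t is large.

2. The examples have $q^d$ variables. A very large number is unavoidable, since the factor never exceeds $\min(|X|,|Y|)$ (Kenig, 2023).

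3. We have not determined whether $\Lambda(s)=2^{\Omega(s)}$. The logarithmic loss in Theorem 9 cannot be avoided by a better choice of graphs, because every acyclic graph with d vertices and indegree at most 2 has price $O(d/\log d)$ (Hopcroft, Paul, and Valiant, 1977).

## 4. Extensions

In this section we carry the construction into three other settings. The symbols Σ, σ, d, q, ℓ, and $\mathcal F$ are as in the proof of Theorem 10 when used in the proofs of lower bounds. The constant $c>0$ may be smaller than before.

For normal distributions, exact inference is especially simple, because it reduces to checking pairs of variables (Geiger *et al.*, 1991). This gives no protection against the growth of errors. The upper bounds of Section 2 still apply to implied statements, since differential entropy is submodular, and the lower bound persists as well.

THEOREM 11 (Normal distributions). *Theorem 10 holds with a nonsingular normal distribution in place of the binary one.*

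*Proof.* Construct $\mathcal C$ over the reals. Let M be the matrix with entries $e_w(u)$, having a row for each $u\in U$ and a column for each w with $Z(w)\in\mathcal F$. The rows indexed by S have rank $\rho(S)$.

Take the centered normal distribution with covariance $\mathrm{Id}+\kappa MM^{\mathsf T}$, where $\kappa>0$. As $\kappa\to\infty$, the logarithm of the principal minor indexed by S is $\rho(S)\log\kappa+O(1)$. Therefore every statement τ has

$$I(\tau)=\tfrac12\delta(\tau)\log\kappa+O(1).$$

The estimates (6) hold over every field. So for large κ we have $I(\sigma)>0$, and (7) holds with its factor halved. ∎

In the examples so far, the errors of the premises are small only in comparison with that of the conclusion. They can also be made small in absolute terms.

THEOREM 12. *For every large s there are a set Σ of at most s statements, a statement σ implied by Σ, and a distribution of three-valued variables in which*

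$$I(\Sigma)\le2^{-cs/\log^4s}\qquad\text{and}\qquad I(\sigma)\ge1 .$$

*Proof.* Let $H_0$ and $I_0$ refer to the binary distribution of Theorem 10, and put $\alpha=1/I_0(\sigma)$. By (6), $\alpha\le4^{1-d}$. With probability α draw from that distribution, and otherwise give every variable a third value.

A nonempty set S now has entropy $h(\alpha)+\alpha H_0(S)$, where h is the binary entropy function. So a statement τ with nonempty sides has error $h(\alpha)+\alpha I_0(\tau)$. In particular $I(\sigma)\ge1$. Since $h(\alpha)\le2\sqrt\alpha\le2^{2-d}$ and $\ell\le d$, inequality (7) gives

$$I(\Sigma)\le s\,2^{2-d}+s\,2^{-\ell}\le5s\,2^{-\ell}.$$

The theorem follows because $\ell=\Omega(s/\log^4 s)$. ∎

Finally, a pair $(A,B)$ may be read as the *saturated* statement that A and B are conditionally independent given $U-AB$. Its error is then $I(A;B\mid U-AB)$. For the uniform distribution on a database relation, such a statement holds exactly when the corresponding multivalued dependency does (see Kenig and Suciu, 2022). The two readings of a pair are related by a known duality (Matúš, 1992), which transfers our bounds.

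THEOREM 13 (Saturated statements). *Proposition 2 and Theorems 4 and 10 remain true when the premises and the conclusion are all read as saturated statements over U. In Theorem 4, t is then the number of distinct conditioning sets of the premises.*

*Proof.* Put $H^*(S)=H(U-S)-H(U)$. This function is submodular and vanishes on the empty set, and

$$H^*(A)+H^*(B)-H^*(AB)=I(A;B\mid U-AB).$$

Hence the inequalities of Section 2 hold for saturated statements whenever every mixed set is split. In particular, that condition is sufficient for implication.

It is also necessary. If a mixed set S is not split, let the variables of S all equal one fair coin, and let the others be constant. Then $H^*(T)=-1$ if $S\subseteq T$, and $H^*(T)=0$ otherwise. So the premises hold and the conclusion fails. This proves Proposition 2 and Theorem 4 for saturated statements, and Lemma 5 follows as before.

For Theorem 10, use the uniform distribution on the orthogonal complement $\mathcal C^\perp$ of the binary space $\mathcal C$. The vectors of $\mathcal C^\perp$ that vanish outside S form a space of dimension $|S|-\rho(S)$. Thus $H^*(S)=\rho(S)-|S|$, and each saturated statement τ has error $\delta(\tau)$. The estimates (6) and (7) apply unchanged. ∎

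## References

BEN-SASSON, E., AND WIGDERSON, A. (2001), Short proofs are narrow—Resolution made simple, *J. Assoc. Comput. Mach.* **48**, No. 2, 149–169.

CHEN, R. (2026), Universal linear images of entropy and rank cones, arXiv:2612.24922.

GEIGER, D., PAZ, A., AND PEARL, J. (1991), Axioms and algorithms for inferences involving probabilistic independence, *Inform. and Comput.* **91**, No. 1, 128–141.

HOPCROFT, J., PAUL, W., AND VALIANT, L. (1977), On time versus space, *J. Assoc. Comput. Mach.* **24**, No. 2, 332–337.

KENIG, B. (2021), Approximate implication with d-separation, arXiv:2105.14463.

KENIG, B. (2023), Approximate implication for probabilistic graphical models, arXiv:2310.13942.

KENIG, B., AND SUCIU, D. (2022), Integrity constraints revisited: From exact to approximate implication, *Log. Methods Comput. Sci.* **18**, No. 1; arXiv:1812.09987.

MATÚŠ, F. (1992), Ascending and descending conditional independence relations, *in* "Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes," Vol. B, pp. 189–200, Academia, Prague.

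MATÚŠ, F. (1994), Stochastic independence, algebraic independence and abstract connectedness, *Theoret. Comput. Sci.* **134**, No. 2, 455–471.

NATARAJAN, L. P., AND KRISHNAN, P. (2023), Berman codes: A generalization of Reed–Muller codes that achieve BEC capacity, *IEEE Trans. Inform. Theory* **69**, No. 11.

PAUL, W. J., TARJAN, R. E., AND CELONI, J. R. (1977), Space bounds for a game on graphs, *Math. Systems Theory* **10**, 239–251.

RAZBOROV, A. A. (1992), On submodular complexity measures, *in* "Boolean Function Complexity" (M. S. Paterson, Ed.), London Math. Soc. Lecture Note Series, Vol. 169, pp. 76–83, Cambridge Univ. Press, Cambridge.
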